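# THE COMMUNICATION COST OF CROSS-MODAL SYNERGY IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multimodal federated learning saves uplink bandwidth either by selecting a few modalities or by compressing all of them according to their importance. We determine what the best possible scheme achieves when the label depends on interactions between modalities. The model is regression with interactions of bounded order among independent features, where each client holds $n$ samples and uploads at most $b$ bits. For an arbitrary assignment of importance to the interactions, we characterize the minimax risk over all interactive protocols by an explicit allocation problem. The characterization is tight up to a polylogarithmic factor, and up to a constant when $n$ is bounded. It is attained in one round with two kinds of message: one-bit entries of the local update, and rank-one factors of that update on a selected set of features. Neither kind suffices alone. Order-$k$ synergy can make the value of a message grow like $b^k$, and tasks with identical Shapley importances can differ in risk by a factor of order $b$. The lower bound rests on a new structural inequality for the low-order Fourier coefficients of a bounded density.

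## 1 INTRODUCTION

In multimodal federated learning (MFL), clients with limited uplinks jointly train a model on several modalities. Much of the benefit comes from synergy, meaning predictive signal that no modality carries alone. The design problem is to preserve that signal under a communication budget.

Two approaches compete. Selection methods upload the updates of a few modalities (Li et al., 2024; Yuan et al., 2026). Fed-MIAC (Anonymous, 2027), the starting point of this work, argues that selection damages synergy. It instead divides a rank budget among all modalities according to their Shapley importance. Its allocation is optimal for a weighted reconstruction error within the class of truncated singular value decompositions.

This leaves the underlying question open: *among all ways to spend a budget, which learns an interacting task best, and how does the answer depend on importance?* An answer must cover every encoder, every pattern of interaction with the server, and importance profiles that have no symmetry.

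We give such an answer for regression with interactions of order at most $k$. The contributions are as follows.

- We characterize the minimax risk for every importance profile in the model (Theorem 5.1), and attain it by a one-round protocol.
- We show that the Fisher information in any $b$-bit message is matched, for all interactions simultaneously and up to the same factor, by a random choice between two elementary messages (Theorem 5.2).
- We prove a coefficient-by-coefficient refinement of the level-$k$ Fourier inequality for fixed $k$ (Lemma 5.3).
- We locate the transition between compression and selection, and show that per-modality importance does not determine the cost of learning (Section 6).

## 2 RELATED WORKS

**Budget allocation in federated learning:** Besides Fed-MIAC, Ofeidis & Tassiulas (2026) use Shapley values to divide bandwidth among modalities in split learning. Dubey & Huo (2026) study rates and allocation across clients for federated distillation. Sending the rank-one factors of a gradient is the sufficient-factor method of Xie et al. (2016). Our two message types are therefore familiar. The new statement is that together they are nearly optimal among all protocols.

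**Estimation under communication constraints:** Sharp results are known for means and discrete distributions (Braverman et al., 2016; Acharya et al., 2021; 2023) and for smooth regression (Zhu & Lafferty, 2018). The closest work is Barnes et al. (2020). They bound the trace of a message's Fisher information through the tails of the score, obtaining order $b$ for sub-Gaussian scores and $b^2$ for sub-exponential ones. We follow their route from Fisher information to risk. A trace bound, however, does not say how information can be divided among interactions. Dagan & Shamir (2018) and Dudeja & Hsu (2024) prove communication lower bounds for finding a planted correlation or a rank-one tensor. We know of no earlier characterization for arbitrary profiles, even for pairwise interactions and one sample per client.

**Polynomials in random signs:** The level-$k$ inequality bounds the total Fourier weight of a set at degree $k$ (O'Donnell, 2014). Blei's theory of combinatorial dimension relates the moments of a sparse polynomial to the number of monomials spanned by few variables (Blei & Janson, 2004). It is the closest ancestor of our argument. Two-sided moment bounds are known for Gaussian chaos of every order (Latała, 2006) and for Rademacher chaos of order at most three (Adamczak & Latała, 2012). Our proof uses the Kikuchi matrix (Wein et al., 2019) and works at every order.

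## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 PRELIMINARIES

**Multimodal regression:** There are $D$ features, partitioned into $M$ modalities. An *interaction* is a nonempty set $S\subseteq[D]$ with $|S|\le k$. Writing $x^S=\prod_{i\in S}x_i$, a sample $(x,y)$ satisfies

$$y=f_\theta(x)+\xi,\qquad f_\theta(x)=\sum_S\theta_Sx^S .$$

**Assumption 1.** The features and the noise $\xi$ are independent and centered. Each feature has variance one and satisfies $|x_i|\le B$. The noise satisfies $\mathbb E\xi^4\le B^4$ and has a density $e^{-\psi}$, where $\psi$ is $B$-Lipschitz.

Laplace and logistic noise are examples. The monomials are orthonormal, so $\|\hat\theta-\theta\|_2^2$ is the excess prediction error. Throughout, $\lesssim$ and $\asymp$ hide constants depending only on $k$ and $B$.

**Importance:** An *importance profile* assigns a number $\alpha_S\ge0$ to each interaction. It bounds the variance that the interaction explains:

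$$\Theta(\alpha)=\{\theta:\theta_S^2\le\alpha_S\text{ for all }S\}.$$

Suppose that $\theta_S^2=\alpha_S$ and that utility is explained variance. The Shapley importances of the modalities are then obtained by dividing each $\alpha_S$ equally among the modalities that $S$ meets (Owen, 2014).

### 3.2 PROBLEM FORMULATION

Each of $N$ clients holds $n$ samples, and all samples are independent. The server repeatedly chooses a client, which replies with one bit. Both the choice and the reply may depend on the whole transcript and on public randomness. Each client sends at most $b\ge k+1$ bits in total. Downlink and computation are free, and $\alpha$ is known. The minimax risk is

$$\mathcal R(\alpha)=\inf_{\text{protocols}}\ \sup_{\theta\in\Theta(\alpha)}\mathbb E\|\hat\theta-\theta\|_2^2 .$$

**Assumption 2.** The profile satisfies $\sum_S\alpha_S\le1$ and $n\max_S\alpha_S\le1$.

The first condition bounds the signal-to-noise ratio. The second says that each coefficient is too weak for one client to estimate accurately alone.

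## 4 PROPOSED METHOD: ENTRIES OR FACTORS

**Algorithm overview:** A client's gradient update at the zero model has entries $\Delta_S=\sum_{j\le n}y_jx_j^S$. At each order, these are entries of a sum of $n$ rank-one tensors. The client takes one of two kinds of *action*. Each action gives every interaction an *exposure* $e_S$, which counts the samples used for it.

| Action | Constraint | What is sent | Exposure $e_S$ |
|---|---|---|---|
| Entries on a list $\mathcal S$ | $\lvert\mathcal S\rvert\le b$ | one bit for each $\Delta_S$, $S\in\mathcal S$ | $n\,\mathbf 1\{S\in\mathcal S\}$ |
| $\Lambda$ factors on $U\subseteq[D]$ | $\Lambda\le n$, $\ \Lambda(\lvert U\rvert+1)\le b$ | one bit for each $y_j$ and $x_{j,i}$, $j\le\Lambda$, $i\in U$ | $\Lambda\,\mathbf 1\{S\subseteq U\}$ |

The first action is entrywise compression. The second combines selection with a low-rank update. A *design* is a distribution over actions. Let $\mathcal P$ be the polytope of mean exposure vectors $p=\mathbb Ee$ of designs.

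**(Step 1) Allocate:** The server chooses a design attaining

$$\Psi(\alpha)=\min_{p\in\mathcal P}\ \sum_S\frac{\alpha_S}{1+N\alpha_Sp_S}.\tag{1}$$

**(Step 2) Draw an action:** Each client independently draws an action from this design, using public randomness.

**(Step 3) Quantize and upload:** A feature is rounded without bias to $\tilde x_{j,i}\in\{-B,B\}$. An unbounded number $t$, either $y_j$ or $\Delta_S/\sqrt n$, is sent as $\mathbf 1\{t>T\}$. Here $T$ is a fresh public threshold with density $1/(2(1+|u|)^2)$. The server decodes

$$Q(t)=2(1+|T|)^2\big(\mathbf 1\{t>T\}-\mathbf 1\{0>T\}\big).$$

**(Step 4) Aggregate:** If a client's action does not expose $S$, put $Y_S=0$. Otherwise put $Y_S=\sqrt n\,Q(\Delta_S/\sqrt n)$ for entries, and $Y_S=\sum_{j\le\Lambda}Q(y_j)\tilde x_j^S$ for factors. If $N\alpha_Sp_S\ge1$, let $\hat\theta_S$ be the sum of $Y_S$ over clients, divided by $Np_S$. Otherwise let $\hat\theta_S=0$.

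**Proposition 4.1 (Risk of a design).** *Under Assumptions 1 and 2, for every design, every $\theta\in\Theta(\alpha)$ and every $S$,*

$$\mathbb E(\hat\theta_S-\theta_S)^2\lesssim\frac{\alpha_S}{1+N\alpha_Sp_S}.$$

The proof is in Appendix A.

**Remark 1. (Allocation rule)** Problem (1) is convex. A design is optimal exactly when every action it uses maximizes $\sum_Sw_Se_S$, where $w_S=\alpha_S^2/(1+N\alpha_Sp_S)^2$. Among entry actions, this selects the $b$ largest marginal gains, much as Fed-MIAC does. Among factor actions, it selects a densest weighted subhypergraph. We do not claim a polynomial-time solution for general profiles.

## 5 THEORETICAL ANALYSIS

Define

$$L=\min\{n,\ \log_2(2D)\log_2^2(2n)\}.$$

**Theorem 5.1 (Minimax risk).** *Under Assumptions 1 and 2, for all $N,n,D$, all $b\ge k+1$ and every importance profile,*

$$\Psi(\alpha)/L\ \lesssim\ \mathcal R(\alpha)\ \lesssim\ \Psi(\alpha).$$

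The upper bound is Proposition 4.1. The lower bound follows in Appendix D from a statement about single messages. A client's score for $\theta_S$ is $G_S=\sum_{j\le n}\psi'(\xi_j)x_j^S$. The Fisher information about $\theta_S$ in a message $Z$ is

$$J_S(Z)=\mathbb E\big(\mathbb E[G_S\mid Z]\big)^2 .$$

**Theorem 5.2 (Entries and factors dominate every message).** *Under Assumption 1, fix any $\theta$ and let $b\ge k+1$. If $Z$ is a function of one client's data with at most $2^b$ values, then there is $p\in\mathcal P$ such that*

$$J_S(Z)\lesssim L\,p_S\qquad\text{for all }S\text{ simultaneously.}$$

The proof, in Appendix C, uses the following lemma. For a function on a discrete cube with the uniform measure, write $\hat f(R)=\mathbb E[f(x)x^R]$.

**Lemma 5.3 (Structure of low-order Fourier coefficients).** *Let $\ell\ge1$ be an integer, and let $0\le f\le e^\ell$ with $\mathbb Ef=1$. There exist a random set $U$ of at most $k\ell$ coordinates and numbers $q_I\ge0$, for $1\le|I|\le k$, with $\sum_Iq_I\le k\ell$ and the following property. With $\lambda(I)=q_I+\Pr(I\subseteq U)$, every $R$ with $1\le|R|\le k$ satisfies*

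$$|\hat f(R)|\le5k\Big(\sqrt{q_R}+\sum_{\emptyset\ne I\subsetneq R}\sqrt{\lambda(I)\lambda(R\setminus I)}\Big).\tag{2}$$

The first term has total squared mass $O(\ell)$, as for linear statistics. Each other term is a product of two factors. This allows it to be summed over samples by Cauchy–Schwarz without losing a factor of $n$.

**Remark 2. (Why two standard arguments do not suffice)** Suppose there are $P\asymp D^k$ interactions. For $n=1$ and $b\le D$, sending a whole rounded sample with probability $b/(D+1)$ costs $b$ bits on average and has total exposure of order $bD^{k-1}$. Under the hard budget the maximum is of order $b^k$. An argument that uses only the entropy of the message cannot distinguish these cases.

Tail bounds on the score are also insufficient. With sign-valued features and noise scores, the event that $m$ samples are identically one has probability $2^{-m(D+1)}$ and shifts every $G_S$ by $m$. Tail bounds therefore allow information $m^2P$ at $b=m(D+1)$, whereas Theorem 5.2 gives $L(mP+nb)$.

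**Remark 3. (The factor $L$)** The factor $L$ in Theorem 5.2 cannot be replaced by a constant. Appendix E.4 gives examples requiring a factor of order $n\asymp\sqrt{\log D}$.

## 6 CONSEQUENCES

All proofs for this section are in Appendix E.

**Compression versus selection:** Suppose that $M\ge k$ modalities have $d$ features each. Give importance $1/P$ to each of the $P=\binom Mkd^k$ interactions that join $k$ different modalities, and zero to the others.

**Corollary 6.1.** *For this profile and $n\le P$, the minimax risk is, up to a factor $O(L)$,*

$$\min\Big\{1,\ \frac P{Nn}+\frac{P^2}{Nb\,\big(n+\min\{b,Md\}^{k-1}\big)}\Big\}.$$

The term $P/(Nn)$ is the centralized rate. When that rate is nontrivial, reaching it takes $\min\{P,nMd\}$ bits per client, up to a factor $O(L)$. For $k=1$, this confirms that the budget must grow linearly in the number of modalities.

For $k\ge2$, entries are preferable when $n\gg\min\{b,Md\}^{k-1}$, and factors are preferable in the opposite regime. Using the wrong kind can lose a polynomial factor in exposure. In the range $n^{1/(k-1)}\le b\le Md$, the communication term is of order $P^2/(Nb^k)$. There, a fixed total budget is better spent on fewer clients with longer messages.

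**When compression alone is enough:**

**Corollary 6.2.** *If $n\ge b^{k-1}$, entry actions attain (1) for every profile. An optimal allocation is*

$$p_S=\min\{n,\ (\kappa-1/\alpha_S)_+/N\},$$

*where $p_S=0$ if $\alpha_S=0$, and $\kappa\le\infty$ is the largest level satisfying $\sum_Sp_S\le nb$.*

**Per-modality importance is insufficient:**

**Corollary 6.3.** *Let $k=2$, $n=1$ and $b\ge4$. There are two profiles on the same $M$ modalities, each giving every modality Shapley importance $1/M$, whose minimax risks differ by a factor $\gtrsim b$ for all large $N$.*

The two profiles also have the same multiset of values $\alpha_S$. They differ only in how their interactions overlap.

## 7 CONCLUSION

In this model, the cost of synergy is governed by how much importance can be concentrated on small sets of features. Entrywise compression and selected low-rank factors together are nearly optimal, and no interactive protocol improves on them by more than a factor $O(L)$.

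The result assumes independent features, bounded interaction order, and a known profile satisfying Assumption 2. It does not model privacy, which matters because factor messages reveal rounded features of individual samples. The best factor in place of $L$, dependent modalities, and adaptation to an unknown profile remain open.

## A RISK OF A DESIGN (PROPOSITION 4.1)

Integrating over the threshold gives $\mathbb EQ(t)=t$ and

$$\mathbb EQ(t)^2=\int_0^{|t|}2(1+u)^2\,du\le(1+|t|)^3 .$$

The rounded features $\tilde x/B$ are independent uniform signs, and $f_\theta(x)=\mathbb E[f_\theta(\tilde x)\mid x]$ by multilinearity. Bonami's inequality states that $\|F\|_4\le3^{k/2}\|F\|_2$ for a polynomial of degree at most $k$ in uniform signs (O'Donnell, 2014, Chapter 9). Together with Jensen's inequality and $\|\theta\|_2\le1$, it gives $\mathbb Ey^4\lesssim1$.

Condition on an action that exposes $S$.

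- For entries, $\Delta_S/\sqrt n$ has mean $\sqrt n\,\theta_S\in[-1,1]$ and fourth moment $\lesssim1$. Hence $\mathbb EY_S=n\theta_S$ and $\mathbb EY_S^2\lesssim n$.
- For factors, $Y_S$ is a sum of $\Lambda$ independent terms with mean $\theta_S$ and second moment $\lesssim1$. Hence $\mathbb EY_S=\Lambda\theta_S$ and $\mathbb EY_S^2\lesssim\Lambda+\Lambda^2\theta_S^2\le2\Lambda$.

Averaging over the action gives $\mathbb EY_S=p_S\theta_S$ and $\mathbb EY_S^2\lesssim p_S$. If $N\alpha_Sp_S\ge1$, the estimator is therefore unbiased with variance $\lesssim1/(Np_S)$. Otherwise its squared error is at most $\alpha_S$. Both cases give the claim. ∎

## B THE FOURIER INEQUALITY (LEMMA 5.3)

### B.1 DUAL FORMULATION

Put $r=k\ell$, and let $\Phi_R$ denote the expression in parentheses in (2). The admissible pairs $(\text{law of }U,\ q)$ form a compact convex set. On this set, $\Phi_R$ is nonnegative, continuous and concave.

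Fix a degree $h\le k$. For nonnegative numbers $(a_R)_{|R|=h}$, let $\Gamma$ be the maximum of $\sum_Ra_R\Phi_R$ over admissible pairs. We prove

$$\sum_Ra_R|\hat f(R)|\le3\sqrt e\,\Gamma.\tag{3}$$

The minimax theorem then gives a single pair with $|\hat f(R)|\le3\sqrt e\,\Phi_R$ for all $|R|=h$. Averaging these pairs over $h$ loses at most a factor $k$, by concavity. Since $3\sqrt e<5$, this proves the lemma.

### B.2 REDUCTION TO A MATRIX NORM

Let $F=\sum_Ra_Rx^R$ and $F^\pm=\sum_R\operatorname{sign}(\hat f(R))a_Rx^R$. Every product of monomials has expectation zero or one, so $\|F^\pm\|_{2\ell}\le\|F\|_{2\ell}$. Jensen's inequality under the density $f$ gives

$$\sum_Ra_R|\hat f(R)|=\mathbb E[fF^\pm]\le\big(\mathbb E[f\,(F^\pm)^{2\ell}]\big)^{1/(2\ell)}\le\sqrt e\,\|F\|_{2\ell}.$$

Index a matrix by the sets of size at most $r$, and put $\mathbf K(U,U')=a_{U\triangle U'}$. Here $a$ is zero on sets whose size is not $h$. The Fourier vector of $F^\ell$ is $\mathbf K^\ell\delta_\emptyset$, because all intermediate powers have degree at most $r$. By Parseval, $\|F\|_{2\ell}\le\|\mathbf K\|$.

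Write $\mathbf K=\mathbf C+\mathbf C^\top+\mathbf M$. The matrix $\mathbf C$ contains the entries with $U\supsetneq U'$, and $\mathbf M$ contains those where neither set includes the other. It remains to bound each norm by $\Gamma$. Both matrices are nonnegative, so nonnegative test vectors suffice.

For a nonnegative unit vector $g$, extended by zero to larger sets, the numbers $g(U)^2$ form an admissible law. Write $\nu(I)=\sum_{U\supseteq I}g(U)^2$, so that $\nu(\emptyset)=1$.

### B.3 INCOMPARABLE SETS

Cauchy–Schwarz in $W$ gives

$$\begin{aligned}\langle g,\mathbf Mg\rangle&=\sum_Ra_R\sum_{\emptyset\ne I\subsetneq R}\ \sum_{W\cap R=\emptyset}g(W\cup I)\,g(W\cup(R\setminus I))\\&\le\sum_Ra_R\sum_{\emptyset\ne I\subsetneq R}\sqrt{\nu(I)\nu(R\setminus I)}\le\Gamma .\end{aligned}$$

Since $\mathbf M$ is symmetric, $\|\mathbf M\|\le\Gamma$.

### B.4 NESTED SETS

Let $\mathbf C_t$ be the block of $\mathbf C$ from sets of size $t-h$ to sets of size $t$, with $\mathbf C_t=0$ for $t<h$. For $g$ supported on sets of size $t-h$,

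$$\|\mathbf C_tg\|^2=\sum_{|X|=t}\ \sum_{R,R'\subseteq X}a_Ra_{R'}\,g(X\setminus R)\,g(X\setminus R').$$

Set $I=R\cap R'$, $Y=R\setminus I$, $Y'=R'\setminus I$ and $W=X\setminus(R\cup R')$. The summand becomes $a_{I\cup Y}\,a_{I\cup Y'}\,g(W\cup Y')\,g(W\cup Y)$. Dropping the conditions $Y\cap Y'=\emptyset$ and $W\cap I=\emptyset$ adds only nonnegative terms. Therefore

$$\|\mathbf C_tg\|^2\le\sum_I\sum_W\Big(\sum_{Y\cap(W\cup I)=\emptyset}a_{I\cup Y}\,g(W\cup Y)\Big)^2 .$$

The term $I=\emptyset$ equals $\|\mathbf C_{t-h}^\top g\|^2$. By Minkowski's inequality, the term for a nonempty $I$ is at most $\beta_I^2$, where

$$\beta_I=\sum_{Y\cap I=\emptyset}a_{I\cup Y}\sqrt{\nu(Y)} .$$

If $\beta\ne0$, the choice $q_I=r\beta_I^2/\|\beta\|_2^2$ is admissible, and

$$\sqrt r\,\|\beta\|_2=\sum_{I\neq\emptyset}\sqrt{q_I}\,\beta_I=\sum_Ra_R\sum_{\emptyset\ne I\subseteq R}\sqrt{q_I\,\nu(R\setminus I)}\le\Gamma .$$

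Thus $\|\mathbf C_t\|^2\le\|\mathbf C_{t-h}\|^2+\Gamma^2/r$. Iterating at most $r$ times gives $\|\mathbf C_t\|\le\Gamma$. The blocks have orthogonal domains and orthogonal ranges, so $\|\mathbf C\|\le\Gamma$. This proves (3). ∎

## C THE INFORMATION IN ONE MESSAGE (THEOREM 5.2)

### C.1 SETTING

**Reduction to signs.** Independently round each $\psi'(\xi_j)/B$ and each $x_{j,i}/B$ to a sign, without bias. The rounded variables are independent uniform signs, since $\mathbb E\psi'(\xi)=0$. By multilinearity, replacing the score by its rounded version divides $\mathbb E[G_S\mid Z]$ by $B^{|S|+1}$.

The joint law of the signs and $Z$ can be realized with $Z$ a function of the signs and an independent seed. Revealing the seed can only increase $J_S$. As $\mathcal P$ is convex, we may fix the seed.

We may therefore assume that the data form a uniform sign matrix with rows $(\varepsilon_j,x_j)$, that $Z$ is a function of this matrix, and that

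$$G_S=\sum_j\varepsilon_jx_j^S .$$

**Dual formulation.** Fix weights $w_S\ge0$, and let $V$ be the maximum of $\sum_Sw_Se_S$ over actions. By the minimax theorem, it suffices to prove

$$\sum_Sw_SJ_S(Z)\lesssim LV.\tag{4}$$

Since $J_S\le n$, the $b$ largest weights contribute at most $V$. Set them to zero, keeping the value of $V$ unchanged. The remaining weights satisfy

$$n\max_Sw_S\le V/b.\tag{5}$$

Write $w[U]=\sum_{S\subseteq U}w_S$. For $|U|=s$, we claim that

$$w[U]\lesssim V\big(1/n+s/b+(s/b)^k\big).\tag{6}$$

For $1\le s<b$, use the factor action on $U$ with $\Lambda=\min\{n,\lfloor b/(s+1)\rfloor\}$. For $s\ge b$, let $U'$ be a uniform $(b-1)$-subset of $U$. Then $w[U']\le V$, and $U'$ contains any given interaction in $U$ with probability at least $((b-k)/s)^k\gtrsim(b/s)^k$. This proves (6).

### C.2 TYPICAL DATA

Let $K$ be the number of subsets of $[D]$ of size at most $k$, including the empty set. The next lemma is a standard one-sided restricted isometry estimate (compare Rudelson & Vershynin, 2008). We include a proof using the sampling argument of Maurey and of Schapire et al. (1998).

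**Lemma C.1.** *On an event $\mathcal G$ of probability at least $1-K^{-2}$, all $v\in\mathbb R^n$ and all nonnegative $(\omega_I)_{|I|\le k}$ satisfy*

$$\sum_I\omega_I\Big(\sum_jv_jx_j^I\Big)^2\lesssim\Big(n\max_I\omega_I+L\sum_I\omega_I\Big)\|v\|_2^2.\tag{7}$$

*Proof.* It suffices to show that every $F=\sum_Ia_Ix^I$ satisfies

$$\sum_jF(x_j)^2\lesssim n\|a\|_2^2+L\|a\|_1^2.\tag{8}$$

Indeed, take $a_I=c_I\sqrt{\omega_I}$, apply Cauchy–Schwarz to $\sum_jv_jF(x_j)$, and maximize over $\|c\|_2\le1$.

If $L=n$, then (8) holds always. Otherwise, normalize $\|a\|_1=1$. Let $h=\lceil\log_2(2n)\rceil$, and let $\tau$ range over $2^{-1},\dots,2^{-h}$. For each $\tau$, put

$$t=\lceil32\tau^{-2}\ln(4n)\rceil,\qquad u=t\ln(2K)+\ln(hK^2).$$

There are at most $(2K)^t$ averages $\varphi$ of $t$ signed monomials. A binomial variable $X$ satisfies $\Pr(X\ge2\mathbb EX+u)\le e^{-u}$. Hence, with probability at least $1-K^{-2}$, all $\tau$ and all such $\varphi$ satisfy

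$$\#\{j:|\varphi(x_j)|>\tau/2\}\le2n\Pr_x(|\varphi|>\tau/2)+u .$$

Now draw the $t$ terms of $\varphi$ independently, taking $\operatorname{sign}(a_I)x^I$ with probability $|a_I|$. At each fixed point, Hoeffding's inequality gives $|\varphi-F|\le\tau/4$ except with probability at most $1/(2n)$. Averaging the last display over $\varphi$ yields

$$\#\{j:|F(x_j)|>\tau\}\le4n\Pr_x(|F|>\tau/4)+2+2u .$$

Finally, $F^2\le1/n+4\sum_\tau\tau^2\mathbf 1\{|F|>\tau\}$ and $\sum_\tau\tau^2\mathbf 1\{|F|>\tau/4\}\lesssim F^2$. Since $\mathbb EF^2=\|a\|_2^2$ and $\sum_\tau\tau^2u\lesssim L$, (8) follows. ∎

### C.3 REDUCTION TO ONE CELL

Refine $Z$ by revealing whether $\mathcal G$ holds. Since $\mathbb EG_S^4\le3n^2$, the complement of $\mathcal G$ contributes at most $\sum_Sw_S\sqrt3\,n/K\lesssim V$ to (4).

For a nonempty cell $A=\{Z=z\}\cap\mathcal G$, let $\mathbb E_A$ denote conditional expectation, and put

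$$\ell=\max\{b,\lceil\ln(1/\Pr A)\rceil\},\qquad\rho=\ell/b,\qquad T_S=\mathbb E_AG_S .$$

We will prove

$$\sum_Sw_ST_S^2\lesssim L\rho^kV.\tag{9}$$

Cells of probability less than $2^{-b}e^{-u}$ have total mass at most $e^{-u}$. Thus $\sum_A\Pr(A)\rho^k\lesssim1$, and (9) implies (4). Fix $A$ from now on.

### C.4 HEAVY FEATURES

We construct sets $\emptyset=H_0\subseteq H_1\subseteq\dots\subseteq H_{k+1}\subseteq[D]$, each of size $\lesssim\ell$.

Given $H=H_t$, let $\eta$ consist of the column $\varepsilon$ and the columns in $H$. Conditional on $A$ and $\eta$, the remaining entries have a density $f^\eta\le e^{\ell_\eta}$, where

$$\ell_\eta=\max\{1,\lceil\ln(1/\Pr(A\mid\eta))\rceil\}.$$

We have $\mathbb E_A[1/\Pr(A\mid\eta)]\le1/\Pr A\le e^\ell$. Markov's inequality gives $\Pr_A(\ell_\eta>\ell+1+u)\le e^{-u}$, so $\mathbb E_A\ell_\eta^s\lesssim\ell^s$ for $1\le s\le k$.

Apply Lemma 5.3 to $f^\eta$ on the coordinates $[n]\times([D]\setminus H)$, obtaining $U^\eta$, $q^\eta$ and $\lambda^\eta$. Extend $q^\eta$ by zero to larger sets, and let $U^\eta_j=\{i:(j,i)\in U^\eta\}$. For nonempty $Y,I\subseteq[D]\setminus H$, define

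$$\mu(Y)=\mathbb E_A\sum_j\big[q^\eta_{\{j\}\times Y}+\Pr(U_j^\eta=Y)\big],\qquad\bar\mu(I)=\sum_{Y\supseteq I}\mu(Y).$$

By construction,

$$\mathbb E_A\sum_j\lambda^\eta(\{j\}\times I)\le\bar\mu(I).\tag{10}$$

Moreover, for $1\le s\le k$,

$$\sum_Y\mu(Y)|Y|^s\le\mathbb E_A\big[k^{s+1}\ell_\eta+(k\ell_\eta)^s\big]\lesssim\ell^s.\tag{11}$$

Put $H_{t+1}=H\cup\{i\notin H:\bar\mu(\{i\})>1\}$. By (11) with $s=1$, this adds $\lesssim\ell$ features.

An interaction has at most $k$ features, so it misses one of the $k+1$ disjoint sets $H_{t+1}\setminus H_t$. It is therefore contained in $H_k$ or belongs to one of the families

$$\mathcal F_t=\{S:\ S\not\subseteq H_t,\ S\cap(H_{t+1}\setminus H_t)=\emptyset\},\qquad0\le t\le k .$$

We bound these contributions separately.

### C.5 INTERACTIONS IN $\mathcal F_t$

Use the notation of stage $t$. Include each set $Y$ independently with probability $1-e^{-\mu(Y)}$, and let $W$ be the union of the included sets. Let $W'$ be an independent copy.

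To bound $\mathbb E|W|^k$, expand the $k$th power of the total size of the included sets and group equal indices. By (11), this gives $\mathbb E|W|^k\lesssim\ell^k$. Hence (6) implies

$$\mathbb E\,w[H\cup W\cup W']\lesssim\rho^kV.\tag{12}$$

If a nonempty set $I$ avoids $H_{t+1}$, then $\bar\mu(I)\le1$, and so

$$\Pr(I\subseteq W)\ge1-e^{-\bar\mu(I)}\ge\bar\mu(I)/2.\tag{13}$$

For $S\in\mathcal F_t$, let $R=S\setminus H$. This set is nonempty and avoids $H_{t+1}$. We have

$$T_S=\mathbb E_A\sum_j\varepsilon_jx_j^{S\cap H}\,\widehat{f^\eta}(\{j\}\times R).$$

Use (2) to write $\widehat{f^\eta}(\{j\}\times R)=v_{j,R}+z_{j,R}$. Here $v_{j,R}^2\le25k^2q^\eta_{\{j\}\times R}$, and $|z_{j,R}|$ is at most $5k$ times the sum in (2). Let $T_S=T_S'+T_S''$ be the corresponding decomposition.

**Product terms.** Apply Cauchy–Schwarz over $(\eta,j)$, followed by (10) and (13):

$$(T_S'')^2\lesssim\sum_{\emptyset\ne I\subsetneq R}\bar\mu(I)\,\bar\mu(R\setminus I)\lesssim\Pr(S\subseteq H\cup W\cup W').$$

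By (12), $\sum_{S\in\mathcal F_t}w_S(T_S'')^2\lesssim\rho^kV$.

**Remaining terms.** For each $R$, apply Jensen's inequality and then (7), with vector $(\varepsilon_jv_{j,R})_j$ and weights $\omega_I=w_{I\cup R}$ for $I\subseteq H$. Weights of sets larger than $k$ are zero. The use of (7) is valid because $A\subseteq\mathcal G$. Since $\mathbb E_A\sum_jv_{j,R}^2\lesssim\mu(R)$, inequality (5) gives

$$\sum_{S\in\mathcal F_t}w_S(T_S')^2\lesssim\sum_{\substack{R\ne\emptyset\\R\cap H_{t+1}=\emptyset}}\mu(R)\Big(\frac Vb+L\sum_{I\subseteq H}w_{I\cup R}\Big).$$

The first part is $\lesssim\rho V$ by (11). The second is at most $2L\,\mathbb Ew[H\cup W]$ by (13). Thus $\mathcal F_t$ contributes $\lesssim L\rho^kV$ to (9).

### C.6 INTERACTIONS INSIDE $H_k$

Order $H_k$ from last to first. At each step, remove a feature $i$ from the remaining set $H'$ that minimizes

$$d_i=\sum_{S:\ i\in S\subseteq H'}w_S .$$

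Then $d_i\le k\,w[H']/|H'|$. While $|H'|>b/n$, inequality (6) and $|H'|\lesssim\ell$ give $d_i\lesssim\rho^{k-1}V/b$. The features remaining after these steps form a set $H^\circ$ of size at most $b/n$. For them,

$$\sum_{i\in H^\circ}d_i=w[H^\circ]\lesssim V/n .$$

Let $u_{j,i}$ be the conditional mean of $x_{j,i}$ given $A$, $\varepsilon$ and the columns preceding $i$. Put $\kappa_i=\mathbb E_A\sum_ju_{j,i}^2$, so that $\kappa_i\le n$. A sign with mean $u$ has relative entropy at least $u^2/2$ from a uniform sign. The chain rule and subadditivity of entropy therefore give

$$\sum_i\kappa_i\le2\ln(1/\Pr A)\le2\ell .$$

If $i$ is the last feature of $S$, then $T_S=\mathbb E_A\sum_j\varepsilon_jx_j^{S\setminus\{i\}}u_{j,i}$. Jensen's inequality, (7) and (5) yield

$$\sum_{S\subseteq H_k}w_ST_S^2\lesssim\sum_{i\in H_k}\Big(\frac Vb+Ld_i\Big)\kappa_i\lesssim\rho V+L\,\frac{\rho^{k-1}V}{b}\,\ell+L\,\frac Vn\,n\lesssim L\rho^kV .$$

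This completes the proof of (9), and hence of Theorem 5.2. ∎

## D FROM INFORMATION TO RISK (THEOREM 5.1)

Fix a protocol. Making private randomness public only helps the server, so assume all randomness is public. Condition on it and fix $\theta$.

The transcript $\Pi$ takes finitely many values. Since $\psi$ is Lipschitz and the features are bounded, transcript probabilities are Lipschitz in $\theta$ and may be differentiated under the integral. The transcript's score for $\theta_S$ is $\sum_c\mathbb E[G_S^{(c)}\mid\Pi]$, where $c$ indexes clients.

The inputs producing a given transcript form a product set. The clients are therefore independent conditional on $\Pi$. For $c\ne c'$, this gives

$$\mathbb E\big[\mathbb E[G_S^{(c)}\mid\Pi]\,\mathbb E[G_S^{(c')}\mid\Pi]\big]=\mathbb E\big[G_S^{(c)}G_S^{(c')}\big]=0 .$$

Consequently, the transcript's Fisher information about $\theta_S$ is $\sum_c\mathbb E(\mathbb E[G_S^{(c)}\mid\Pi])^2$.

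In the term for $c$, additionally condition on all other clients' data. By Jensen's inequality, this can only increase the term. With those data fixed, $\Pi$ is a function of client $c$'s data with at most $2^b$ values, so Theorem 5.2 applies.

Now give the coordinates with $\alpha_S>0$ independent priors with densities

$$\alpha_S^{-1/2}\cos^2\!\big(\pi t/(2\sqrt{\alpha_S})\big),\qquad|t|\le\sqrt{\alpha_S}.$$

Let $\bar J_S$ be the transcript's Fisher information, averaged over the prior and the public randomness. Since $\mathcal P$ is compact and convex, there is a single $p\in\mathcal P$ with $\bar J_S\lesssim LNp_S$ for all $S$.

We use the van Trees inequality (Gill & Levit, 1995). For a scalar parameter with an absolutely continuous likelihood, and an absolutely continuous prior density vanishing at the endpoints of its interval, it bounds the Bayes squared error below by $1/(J_{\rm prior}+\mathbb EJ)$. Here $J_{\rm prior}=\pi^2/\alpha_S$. Apply it conditionally on the other coordinates and the public randomness, and then use Jensen's inequality:

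$$\mathbb E(\hat\theta_S-\theta_S)^2\ge\frac1{\pi^2/\alpha_S+\bar J_S}\gtrsim\frac1L\cdot\frac{\alpha_S}{1+N\alpha_Sp_S}.$$

Summing over $S$ gives $\mathcal R(\alpha)\gtrsim\Psi(\alpha)/L$. ∎

## E PROOFS OF THE CONSEQUENCES

### E.1 COROLLARY 6.1

Let $E$ be the largest total exposure that one action gives to the $P$ important interactions. Permutations of modalities, and of features within modalities, act transitively on these interactions. Symmetrization and convexity give $\Psi=1/(1+NE/P^2)$.

The best entry action has total exposure $n\min\{b,P\}$. A factor action has total exposure at most $\min\{nP,\ b\min\{b,D\}^{k-1}\}$.

This last bound is attained up to a constant. Take $s=\min\{b-1,D\}$ and $\Lambda=\min\{n,\lfloor b/(s+1)\rfloor\}$. Form $k$ disjoint groups of $\lfloor M/k\rfloor$ modalities, and select $\min\{\lfloor s/k\rfloor,\lfloor M/k\rfloor d\}$ features from each. These span $\gtrsim s^k$ important interactions. Since $P\asymp D^k$, we obtain

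$$E\asymp\min\big\{nP,\ b\big(n+\min\{b,D\}^{k-1}\big)\big\}.$$

Theorem 5.1 gives the claim. ∎

### E.2 COROLLARY 6.2

The convex hull of the entry actions is $\{p:0\le p_S\le n,\ \sum_Sp_S\le nb\}$. A factor action has exposures at most $n$ and total exposure at most $\Lambda|U|^k\le b^k\le nb$. It therefore lies in this polytope. The stated allocation follows from the Karush–Kuhn–Tucker conditions for (1). ∎

### E.3 COROLLARY 6.3

Let each modality have one feature, and put $s=b-1$. The first graph is a disjoint union of cliques of size $s$. The second is $(s-1)$-regular with girth greater than $s$, and exists by Erdős & Sachs (1963). Take disjoint copies so that both have $M$ vertices and $P=M(s-1)/2$ edges. Give each edge importance $1/P$. All Shapley importances equal $1/M$.

For the first graph, selecting a uniformly random clique gives $\Psi\le MP/(Ns)$.

For the second graph, any $s$ vertices span a forest, so every action exposes at most $b$ edges. For $N\ge P^2$, convexity gives

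$$\Psi\ge\frac1{1+Nb/P^2}\ge\frac{P^2}{2Nb}.$$

The ratio is at least $s(s-1)/(4b)\gtrsim b$. Apply Theorem 5.1 with $L=1$. ∎

### E.4 REMARK 3

Take $k=2$, sign-valued features, standard Laplace noise and $\theta=0$. Arrange the features as $4^{n^2}$ disjoint copies of the complete bipartite graph $K_{n,n}$, and put $b=2n^2+1$.

Call a copy aligned if, in every sample $j$, its left features equal $\operatorname{sign}(y_j)$ and its right features equal one. The copies are aligned independently, each with probability $4^{-n^2}$. Thus an aligned copy exists with probability at least $1/2$.

Let $Z$ name the first aligned copy, or report that none exists. On each of the $n^2$ edges of that copy, $G_S=n$. The sum of $J_S(Z)$ over all edges is therefore at least $n^4/2$. Every action gives the edges total exposure at most $nb\le3n^3$. Theorem 5.2 thus requires a factor of at least $n/6$ in this example, where $\log D\asymp n^2$. ∎
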